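\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\fvs}{\operatorname{fvs}}
\newcommand{\dpw}{\operatorname{dpw}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Hidden Agents in the Continuous-Time Realization of Topical Multi-Agent Networks}
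\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling a smooth, monotone and plus-homogeneous continuous-time network produces a discrete-time network that is type-K monotone and plus-homogeneous, or ``K-topical''. We study the converse: how many hidden agents must be added to a discrete-time network so that one of its steps can be performed by a time-varying continuous-time network of this kind? The hidden agents start as copies of visible ones, and any two agents may be coupled.

We determine the worst case for every interaction graph. For the exact realization of smooth topical maps whose Jacobian diagonal is bounded away from zero, it is the feedback vertex number of the graph. For the locally uniform approximation of arbitrary topical maps, it is the directed pathwidth, and an open and dense set of maps needs this many hidden agents. In particular, approximating a generic topical self-map of $\R^n$ takes exactly $n-1$ hidden agents.

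We close with applications to common network topologies and to the in-place computation of topical maps.
\end{abstract}

\section{Introduction}

A map $f$ between Euclidean spaces is called \emph{topical}~\cite{GK} if it is monotone and plus-homogeneous, that is,
\begin{equation}\label{eq:topical}
x\le y\ \Rightarrow\ f(x)\le f(y),\qquad f(x+\alpha\bone)=f(x)+\alpha\bone\quad\forall\alpha\in\R .
\end{equation}
Deplano, Franceschelli and Giua~\cite{DFG} call a topical self-map \emph{K-topical} if $x\le y$ and $x_i<y_i$ imply $f_i(x)<f_i(y)$. They show that smooth monotone flows have this type-K property automatically. They then study continuous-time multi-agent systems through the K-topical maps obtained by sampling them.

This raises the question of whether the type-K property is the only trace that continuous time leaves on a map. It is not: the standard discrete-time consensus rule on a directed ring of three agents is K-topical, but it is not a sample of any smooth monotone flow, even a time-varying one. It becomes one when a hidden agent is added. We therefore measure the gap between the two frameworks by the number of hidden agents, and we compute its worst case in terms of the interaction graph $\Gc$.

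\subsection{Main contributions}

The continuous-time systems that we allow are smooth in the state, monotone and plus-homogeneous. They may vary in time and couple any two agents. Each hidden agent starts from the initial state of a visible one. Our first result concerns exact realization:
\begin{itemize}
\item Every smooth topical map on $\Gc$ whose Jacobian diagonal is bounded away from zero is realized with $\fvs(\Gc)$ hidden agents, where $\fvs$ is the feedback vertex number. For every $\Gc$, some such map needs this many (see Theorem~\ref{th:exact}).
\end{itemize}
The lower bound comes from the type-K property: a hidden agent never forgets its initial value, so it cannot be reused elsewhere in the network. Reuse becomes possible if an arbitrarily small error is tolerated. Our main result determines how much it saves:
\begin{itemize}
\item Every topical map on $\Gc$ is a locally uniform limit of maps realized with $\dpw(\Gc)$ hidden agents, where $\dpw$ is the directed pathwidth. For every $\Gc$, an open and dense set of topical maps on $\Gc$ needs this many (see Theorem~\ref{th:approx}).
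\end{itemize}
On an undirected ring, for instance, the two numbers are $\lceil n/2\rceil$ and $2$. On the complete graph both are $n-1$. The upper bounds are sample-and-hold constructions. The content of the theorems is that, on every graph, no nonlinear coding or state-dependent scheduling improves on them in the worst case.

\subsection{Literature review}

The convergence of topical flows was studied by Angeli and Sontag~\cite{AS} under strong monotonicity. Hu and Jiang~\cite{HJ} and Deplano et al.~\cite{DFG} replaced that assumption by the type-K property of the sampled map. These works pass from flows to maps, and they do not ask which maps arise.

For linear systems, our question is the embedding problem for time-inhomogeneous Markov chains, where Goodman~\cite{Goodman} found determinantal obstructions. The closest work is that of Owen, Kolchinsky and Wolpert~\cite{OKW}, who proposed counting the hidden states needed to embed a stochastic matrix in the limit. They proved that $r-1\le n-1$ hidden states suffice for a matrix of nonnegative rank $r$, and that a nontrivial permutation needs exactly one. Our approximate notion is the nonlinear counterpart of theirs. We obtain a bound for each graph together with a matching lower bound. The extremal maps are nonlinear, and we make no claim of sharpness within the linear class. A related question in Euclidean geometry is to perform a contraction of a finite subset of $\R^n$ continuously. This is possible in $\R^{2n}$~\cite{BezdekConnelly}, and in general not in lower dimension~\cite{BelkConnelly}.

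For networks over a finite alphabet, Burckel~\cite{Burckel} showed that a synchronous update can be performed by single-node updates without extra memory; see also~\cite{BGT}. When each node is updated only once, Bridoux~\cite{Bridoux} bounded the number of extra nodes by the pathwidth of the undirected interaction graph, and by about $n/2$. Our Lemma~\ref{lem:upper} is a directed analogue of the first bound. These constructions use non-monotone coding, whereas our lower bound rests on monotonicity and allows any number of updates.

We borrow three combinatorial ideas. The link between pathwidth and the reconfiguration of vertex covers in bipartite graphs is due to Lokshtanov and Mouawad~\cite{LM} and, for directed pathwidth, to Bulteau, Marchand and Ponty~\cite{BMP}. Lemma~\ref{lem:chain} is the submodularity argument of Bienstock and Seymour~\cite{BS}, applied to directed graphs by Bar\'at~\cite{Barat}. Lemma~\ref{lem:order} uses the minimal cyclic orders of Bessy and Thomass\'e~\cite{BT} and the vertex-pushing operation studied by Pretzel~\cite{Pretzel}. We prove the versions that we need.

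\subsection{Structure of the paper}

Section~\ref{sec:prelim} sets up the problem. Sections~\ref{sec:exact} and~\ref{sec:approx} treat exact and approximate realization. Section~\ref{sec:test} builds the extremal maps used in Section~\ref{sec:approx}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

Inequalities between vectors are componentwise, $\mathbf{e}_i$ is the $i$-th unit vector, and ``smooth'' means $C^1$.

\subsection{Graphs}

Let $\Gc=(\Vc,\Ec)$ be a directed graph without self-loops on $\Vc=\{1,\dots,n\}$. As in~\cite{DFG}, an edge $(i,j)$ means that $i$ may use the state of $j$. We write $\Nc_i=\{j:(i,j)\in\Ec\}$ and $\Nb_i=\Nc_i\cup\{i\}$. Two nodes are \emph{adjacent} if an edge joins them in either direction. Cycles are simple and directed, and may have length two. A graph is \emph{undirected} if $\Ec$ is symmetric.

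The \emph{feedback vertex number} $\fvs(\Gc)$ is the least size of a set of nodes that meets every cycle. For $\Sc\subseteq\Vc$, let
\[
\partial\Sc=\{j\in\Sc:\ (i,j)\in\Ec\text{ for some }i\notin\Sc\}.
\]
The \emph{directed pathwidth} is
\begin{equation}\label{eq:dpw}
\dpw(\Gc)=\min_{v_1,\dots,v_n}\ \max_{1\le m\le n}\ |\partial\{v_1,\dots,v_m\}|,
\end{equation}
where the minimum runs over the orderings of $\Vc$. This is the vertex separation form of the definition~\cite{YC}. For undirected graphs it gives the usual pathwidth~\cite{Kinnersley}.

\subsection{Topical maps}

By eq.~\eqref{eq:topical}, a scalar topical function $g$ satisfies
\begin{equation}\label{eq:lip}
g(x)-g(y)\le\max_l\,(x_l-y_l).
\end{equation}
In particular, topical maps are non-expansive in the sup-norm.

Let $\Tc(\Gc)$ be the set of topical maps $f:\R^n\to\R^n$ such that $f_i$ depends only on the $x_j$ with $j\in\Nb_i$. We give it the topology of locally uniform convergence. Let $\Kc(\Gc)$ consist of the smooth $f\in\Tc(\Gc)$ with $\inf_x\partial f_i(x)/\partial x_i>0$ for all $i$. These maps are K-topical. They are dense in $\Tc(\Gc)$, as one sees by mollifying $f$ and taking a convex combination with the identity.

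\subsection{Protocols and hidden agents}

\begin{defn}[Protocol]
A \emph{protocol} on $N$ agents is a system $\dot z=F(t,z)$, with $t\in[0,1]$ and $z\in\R^N$, such that
\[
\frac{\partial F_a}{\partial z_b}\ge0\quad(a\ne b),\qquad F(t,z+\alpha\bone)=F(t,z)\quad\forall\alpha\in\R .
\]
We require that $[0,1]$ splits into finitely many intervals on each of which $F$ and $\partial F/\partial z$ are continuous in $(t,z)$ up to the endpoints.
\end{defn}

If $z_a$ is a largest coordinate of $z$, then $F_a(t,z)\le F_a(t,\bzero)$, and the reverse inequality holds at a smallest coordinate. Hence solutions exist up to time $1$. The transition maps $\varphi_{t,s}$, $s\le t$, are smooth, and they are topical by the Kamke condition~\cite{Smith}. The variational equation has a Metzler matrix, so the Jacobian of $\varphi_{t,s}$ is nonnegative with a positive diagonal. Finitely many protocols can be concatenated by rescaling time.

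\begin{defn}[Realization]
Let $N=n+k$. Agents $1,\dots,n$ are \emph{visible} and the others are \emph{hidden}. Each agent $a$ has an \emph{owner} $o(a)\in\Vc$, with $o(a)=a$ for visible agents. Let $z(t,x)$ be the solution of a protocol with $z_a(0,x)=x_{o(a)}$. The protocol and the owners \emph{realize $f$ with $k$ hidden agents} if
\[
z_i(1,x)=f_i(x),\qquad\forall i\in\Vc,\ \forall x\in\R^n .
\]
We denote by $h(f)$ the least $k$ for which $f$ can be realized. We denote by $\bar h(f)$ the least $k$ for which $f$ is a locally uniform limit of maps realized with $k$ hidden agents.
\end{defn}

Neither the protocols nor the approximating maps have to respect the graph of $f$. A realized map is smooth and topical, with $\partial f_i/\partial x_i>0$ everywhere. The definition of $\Kc(\Gc)$ adds only uniformity to these necessary conditions.

\section{Exact realization}\label{sec:exact}

We state the result first and prove it after two lemmas.

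\begin{thm}[Exact realization]\label{th:exact}
For every graph $\Gc$,
\[
\max_{f\in\Kc(\Gc)}h(f)=\fvs(\Gc).
\]
\end{thm}

The first lemma shows that a single agent can be updated in continuous time.

\begin{lem}\label{lem:single}
Let $g:\R^N\to\R$ be smooth and topical, with $\inf\partial g/\partial z_a>0$. The map that replaces $z_a$ by $g(z)$ and keeps the other coordinates is the transition map $\varphi_{1,0}$ of a protocol.
\end{lem}

\begin{proof}
Let $\Psi_t$ replace $z_a$ by $(1-t)z_a+tg(z)$, and write $g_b=\partial g/\partial z_b$. Since $1-t+tg_a$ is bounded away from zero, $\Psi_t$ is a bijection of $\R^N$ whose inverse is smooth in $(t,y)$. The curves $t\mapsto\Psi_t(z)$ solve $\dot y=F(t,y)$, where
\[
F(t,y)=(g(z)-z_a)\,\mathbf{e}_a,\qquad z=\Psi_t^{-1}(y).
\]
This field is invariant under translations along $\bone$. For $b\ne a$,
\[
\frac{\partial F_a}{\partial y_b}=g_b-(g_a-1)\frac{tg_b}{1-t+tg_a}=\frac{g_b}{1-t+tg_a}\ge0 .\qedhere
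\]
\end{proof}

The second lemma forces a hidden agent onto a given cycle.

\begin{lem}\label{lem:cycle}
Let $\Zc$ be a cycle with edges $(i,s(i))$, $i\in\Zc$. Let $0<\varepsilon<1$, with $\varepsilon>1/2$ if $\Zc$ has length two. Suppose that at some point $\xi$,
\[
\nabla f_i(\xi)=(1-\varepsilon)\mathbf{e}_i+\varepsilon\,\mathbf{e}_{s(i)},\qquad\forall i\in\Zc .
\]
Then in every realization of $f$ some hidden agent has its owner in $\Zc$.
\end{lem}

\begin{proof}
Let $J$ be the Jacobian of $f$ at $\xi$, and let $V(t)$ be that of $z(t,\cdot)$ at $\xi$. Let $W(t)$ consist of the first $n$ rows of the Jacobian of $\varphi_{1,t}$ at $z(t,\xi)$. These matrices are nonnegative and continuous in $t$, and
\[
J=W(t)V(t),\qquad W_{ii}(t)>0,\qquad V_{a,o(a)}(t)>0 .
\]
If $i\in\Zc$ and $o(a)\notin\Zc$, then $W_{ia}V_{a,o(a)}\le J_{i,o(a)}=0$, so $W_{ia}=0$. Assume that no hidden agent has its owner in $\Zc$. Then $J=WV$ remains true when all three matrices are restricted to the indices in $\Zc$, and we use these restrictions from now on. They satisfy $V(0)=W(1)=I$.

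If $\Zc$ has length two, then $\det J=1-2\varepsilon<0$. So $\det V(t)$ never vanishes, although it goes from $1$ to $\det J$. This is impossible.

Let the length be at least three. Both factors have a positive diagonal, so both vanish wherever $J$ does. Put $w_i=W_{i,s(i)}$ and $v_i=V_{i,s(i)}$. From $J_{i,s(i)}>0$ and $J_{i,s(s(i))}=0$ we get
\[
w_i+v_i>0,\qquad w_i\,v_{s(i)}=0 .
\]
Thus $v_{s(i)}>0$ implies $w_i=0$ and $v_i>0$. Going around the cycle, we see that at each time either all $v_i$ are positive or all $w_i$ are positive, but not both. These alternatives split $[0,1]$ into two disjoint relatively open sets. One contains $1$ and the other contains $0$, which is again impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $f\in\Kc(\Gc)$, and let $\mathcal F$ be a smallest set meeting all cycles. Give each node of $\mathcal F$ one hidden agent, which never moves. Order $\Vc$ with $\mathcal F$ first, and so that $i$ precedes $j$ for each edge $(i,j)$ with $i,j\notin\mathcal F$. Update the visible agents in this order by Lemma~\ref{lem:single}. When $i$ is updated, it reads its neighbors in $\mathcal F$ from their hidden copies, and its other neighbors have not yet moved. Hence it reaches $f_i(x)$, and $h(f)\le\fvs(\Gc)$.

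For the lower bound, list the cycles as $\Zc_1,\dots,\Zc_M$, with successor maps $s_1,\dots,s_M$, and put $\xi^m=4m\,(1,2,\dots,n)$. Let $\mu_i(x)$ and $\tau_i(x)$ be the mean and the maximum of the $x_j$ with $j\in\Nb_i$. If $i$ lies on no cycle, set $g_i(x)=x_i$. Otherwise set
\[
g_i(x)=\min_{m:\,i\in\Zc_m}\Big[\mu_i(\xi^m)+\max\big\{(x-\xi^m)_{s_m(i)},\ \tau_i(x-\xi^m)-1\big\}\Big].
\]
Then $g\in\Tc(\Gc)$. Let $i\in\Zc_m$ and $m'\ne m$. The entries of $\xi^m-\xi^{m'}$ differ pairwise by at least $4$, and $|\Nb_i|\ge2$. Therefore $\tau_i(\xi^m-\xi^{m'})\ge\mu_i(\xi^m-\xi^{m'})+2$. At $x=\xi^m$, the term of index $m$ equals $\mu_i(\xi^m)$, and every other term is at least $\mu_i(\xi^m)+1$. It follows that $g_i(x)-x_{s_m(i)}$ is constant near $\xi^m$.

Mollifying $g$ with a kernel of small support gives a smooth $\tilde g\in\Tc(\Gc)$ with the same property. The map $f(x)=\frac13x+\frac23\tilde g(x)$ belongs to $\Kc(\Gc)$ and satisfies the hypothesis of Lemma~\ref{lem:cycle} for every cycle. In any realization of $f$, the owners of the hidden agents thus meet all cycles.
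\end{proof}

\section{Approximate realization}\label{sec:approx}

The main result of the paper is the following. Its proof closes this section.

\begin{thm}[Approximate realization]\label{th:approx}
For every graph $\Gc$ and every $f\in\Tc(\Gc)$,
\[
\bar h(f)\le\dpw(\Gc).
\]
Equality holds on an open and dense subset of $\Tc(\Gc)$, and hence on a relatively open and dense subset of $\Kc(\Gc)$.
\end{thm}

We begin with the upper bound. An \emph{instruction} is a self-map of $\R^N$ that replaces one coordinate by a topical function of all the coordinates.

\begin{lem}\label{lem:upper}
Let $f\in\Tc(\Gc)$ and $k=\dpw(\Gc)$. A finite sequence of instructions on $n+k$ agents turns the visible state $x$ into $f(x)$. Consequently, $\bar h(f)\le k$.
\end{lem}

\begin{proof}
Take an optimal ordering in eq.~\eqref{eq:dpw} and put $\Sc_m=\{v_1,\dots,v_m\}$. Let the $m$-th list consist of the items $f_i(x)$ for $i\in\Sc_m$, and the items $x_j$ for $j$ in
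\begin{equation}\label{eq:cover}
\bigcup_{i\notin\Sc_m}\Nb_i=(\Vc\setminus\Sc_m)\cup\partial\Sc_m .
\end{equation}
It has $n+|\partial\Sc_m|\le n+k$ items. The visible agents initially hold list $0$.

Suppose that distinct agents hold the items of list $m$. The only new item of list $m+1$ is $f_{v_{m+1}}(x)$, which is a topical function of list $m$. Its other items occupy at most $n+k-1$ agents, so one instruction writes the new item into a remaining agent. After $n$ steps all the $f_i(x)$ are stored. If $k=0$, step $m$ overwrites agent $v_m$, so the values are already in place. If $k\ge1$, they can be put in place by copying, using a spare agent.

By mollifying and mixing with the identity, each instruction is a locally uniform limit of maps covered by Lemma~\ref{lem:single}. All these maps are non-expansive, so their compositions converge as well.
\end{proof}

Uniform approximation gives no control on the Jacobian at a point, so Lemma~\ref{lem:cycle} does not help with the lower bound. We track instead the boxes on which the state of an agent is nearly constant as a function of $x$.

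A \emph{cell} of $\Gc$ is an edge $(i,j)$ or a \emph{loop} $(i,i)$ with $i\in\Vc$. \emph{Row} $i$ consists of the cells $(i,\cdot)$, and \emph{column} $j$ of the cells $(\cdot,j)$. An \emph{opposite pair} consists of two edges $(i,j)$ and $(j,i)$. Rows, columns and opposite pairs are called \emph{labels}. A row and a column always count as different labels.

\begin{defn}[Test]\label{def:test}
Assign to each cell $e=(i,j)$ a box $\Bc_e=\{x\in\R^n:p^e\le x\le q^e\}$, where $p^e_j=q^e_j\in\R$ and $-\infty\le p^e_l<q^e_l\le+\infty$ for $l\ne j$. A function \emph{carries} $e$ if it is constant on $\Bc_e$. The boxes and a map $f^*\in\Tc(\Gc)$ form a \emph{test} on $\Gc$ if:
\begin{itemize}
\item[(T1)] $f_i^*$ carries all the cells of row $i$, for every $i$;
\item[(T2)] for every scalar topical function, some label contains all the cells that the function carries.
\end{itemize}
\end{defn}

Tests are constructed in Section~\ref{sec:test}. To use them, we need to know that allowing nodes to leave the set in eq.~\eqref{eq:dpw} does not lower the width.

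\begin{lem}\label{lem:chain}
Suppose that sets $\emptyset=\Sc_0,\Sc_1,\dots,\Sc_M=\Vc$ satisfy $|\Sc_m\setminus\Sc_{m-1}|\le1$ and $|\partial\Sc_m|\le k$ for all $m\ge1$. Then $\dpw(\Gc)\le k$.
\end{lem}

\begin{proof}
The identity in eq.~\eqref{eq:cover} holds for every set, and it shows that $\beta(\Sc)=|\partial\Sc|$ is submodular. Among the sequences of length $M$ that satisfy the hypothesis, minimize $\sum_m\beta(\Sc_m)$ and then $\sum_m|\Sc_m|$.

Suppose that $\Sc_{m-1}\not\subseteq\Sc_m$, so that $1<m<M$. If $\beta(\Sc_{m-1}\cup\Sc_m)<\beta(\Sc_m)$, replace $\Sc_m$ by the union. Otherwise $\beta(\Sc_{m-1}\cap\Sc_m)\le\beta(\Sc_{m-1})$ by submodularity, and we replace $\Sc_{m-1}$ by the intersection. Either replacement preserves the hypothesis and contradicts minimality. So the sequence is increasing, and it defines an ordering of width at most $k$.
\end{proof}

\begin{lem}\label{lem:lower}
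Let $f^*$ be the map of a test on $\Gc$. There is $R>0$ such that $\bar h(f)\ge\dpw(\Gc)$ for every topical $f$ for which $f-f^*$ is constant on $[-R,R]^n$.
\end{lem}

\begin{proof}
\emph{Step 1: a robust form of the test.} For large $R$, let $\bar p^e\le\bar q^e$ be the extreme corners of $\Bc_e\cap[-R,R]^n$. Say that a scalar topical function $g$ \emph{$R$-carries} $e$ if $g(\bar q^e)-g(\bar p^e)<1/R$.

For all large $R$, property (T2) holds for $R$-carrying. Otherwise, a fixed set of cells contained in no label would be $R$-carried by functions $g_R$ along a sequence $R\to\infty$. Normalize $g_R(\bzero)=0$. By eq.~\eqref{eq:lip} and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a topical function. This limit carries the whole set, against (T2).

Fix such an $R$, so large that the nondegenerate sides of the truncated boxes have length at least $1/R$. Then the function $x\mapsto x_j$ $R$-carries exactly column $j$.

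\emph{Step 2: every cell is always carried.} Let $k=\bar h(f)$. By (T1), $f_i(\bar q^e)=f_i(\bar p^e)$ for each $e$ in row $i$. Hence there is a protocol with $k$ hidden agents such that $z_i(1,\cdot)$ $R$-carries row $i$ for all $i\in\Vc$. Let $\Cc_a(t)$ be the set of cells $R$-carried by the topical function $z_a(t,\cdot)$.

At each time, these sets cover all the cells. Indeed, if $e$ belongs to none of them, then
\[
z(t,\bar q^e)\ge z(t,\bar p^e)+R^{-1}\bone .
\]
The topical map $\varphi_{1,t}$ preserves this inequality, so no agent would $R$-carry $e$ at time $1$.

\emph{Step 3: discretization of time.} A \emph{labeling} assigns a label to each agent. It is \emph{admissible at $t$} if the label of $a$ contains $\Cc_a(t)$ for every $a$. Consider the finite graph whose vertices are the labelings admissible at some time, two of them being joined if they differ at one agent.

The labelings admissible at $t$ form a nonempty product set, so they lie in one connected component. For $t'$ near $t$, continuity gives $\Cc_a(t')\supseteq\Cc_a(t)$ for all $a$. A labeling admissible at $t'$ is then admissible at $t$. Thus the component is locally constant in $t$, and hence constant. In particular, there is a path from the labeling $a\mapsto\text{column }o(a)$, which is admissible at $0$, to a labeling admissible at $1$.

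\emph{Step 4: counting.} For a labeling on this path, let $\Sc$ be the set of $i$ such that row $i$ is used. By Step~2 the labels in use cover all the cells, so they include:
\begin{itemize}
\item row $j$, for each $j\in\Sc$;
\item column $j$, for each $j\notin\Sc$, because the loop $(j,j)$ is covered;
\item for each $j\in\partial\Sc$, either column $j$ or an opposite pair whose only node in $\Sc$ is $j$, because an edge $(i,j)$ with $i\notin\Sc$ is covered.
\end{itemize}
These $n+|\partial\Sc|$ labels are distinct, so $|\partial\Sc|\le k$.

Along the path, $\Sc$ starts empty and gains at most one node per step. At the end, the label of each visible agent $i$ contains row $i$. If $\Nc_i\ne\emptyset$, this label can only be row $i$. The nodes still outside $\Sc$ therefore have no neighbors, and we can add them one at a time with $\partial\Sc=\emptyset$. Lemma~\ref{lem:chain} now gives $\dpw(\Gc)\le k$.
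\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
The inequality is Lemma~\ref{lem:upper}. Each set $\{f:\bar h(f)\le k\}$ is closed, so the set where equality holds is open. It remains to prove that it is dense.

Order the strongly connected components of $\Gc$ so that every edge between two of them goes from an earlier to a later one. Concatenating optimal orderings of the components shows that some component $\mathcal H$ has $\dpw(\mathcal H)\ge\dpw(\Gc)$. Let $\Gc'$ be the graph on $\Vc$ with only the edges of $\mathcal H$. Then $\dpw(\Gc')=\dpw(\mathcal H)$.

By Theorem~\ref{th:test} below, $\mathcal H$ has a test. We extend it to $\Gc'$ by leaving the new coordinates free in the old boxes. For each $i$ outside $\mathcal H$, we set $f_i^*(x)=x_i$ and $\Bc_{(i,i)}=\{x:x_i=0\}$. A topical function that carries this loop equals $x_i$ plus a constant, so it carries no other cell. Thus (T2) is preserved. Let $R$ be given by Lemma~\ref{lem:lower} for $\Gc'$, and let $c$ bound $|f_i^*(x)-x_l|$ for all $i,l$ and all $x\in[-R,R]^n$.

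We now insert a small copy of $f^*$ into a given $f\in\Tc(\Gc)$. For $\sigma>0$, define
\[
\tilde f_i(x)=f_i(y^i(x)),\qquad y^i_l(x)=\operatorname{median}\big\{x_l-\sigma c,\ \sigma f_i^*(x/\sigma),\ x_l+\sigma c\big\}.
\]
Each $y^i$ is topical, and $\tilde f_i$ depends only on the coordinates in $\Nb_i$. So $\tilde f\in\Tc(\Gc)$, and $\|\tilde f(x)-f(x)\|_\infty\le\sigma c$ for all $x$. On $[-\sigma R,\sigma R]^n$ we have $y^i(x)=\sigma f_i^*(x/\sigma)\bone$, and therefore
\[
\tilde f(x)=f(\bzero)+\sigma f^*(x/\sigma).
\]
Lemma~\ref{lem:lower} thus applies to $x\mapsto\tilde f(\sigma x)/\sigma$. Rescaling the state turns protocols into protocols and does not change $\bar h$. Hence $\bar h(\tilde f)\ge\dpw(\Gc)$, and letting $\sigma\to0$ proves density.
\end{proof}

\section{How to construct a test}\label{sec:test}

This section proves the following statement, without using Theorem~\ref{th:approx}.

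\begin{thm}[Existence of tests]\label{th:test}
Every strongly connected graph has a test.
\end{thm}

\subsection{A criterion for two cells}

Consider boxes as in Definition~\ref{def:test}. Let $\Lc_e$ and $\Uc_e$ be the sets of coordinates in which $\Bc_e$ is bounded from below and from above, respectively. Put
\[
T(e,e')=\max_l\,(p^e_l-q^{e'}_l)\in[-\infty,+\infty).
\]
Suppose that a topical function takes the constant values $\gamma_e$ on $\Bc_e$ and $\gamma_{e'}$ on $\Bc_{e'}$. Letting $x\to p^e$ and $y\to q^{e'}$ in eq.~\eqref{eq:lip} gives
\begin{equation}\label{eq:potential}
\gamma_e-\gamma_{e'}\le T(e,e').
\end{equation}
The sum $T(e,e')+T(e',e)$ is the maximum of the numbers
\begin{equation}\label{eq:D}
D(l,l')=p^e_l-q^e_{l'}+p^{e'}_{l'}-q^{e'}_l,\qquad l\in\Lc_e\cap\Uc_{e'},\quad l'\in\Lc_{e'}\cap\Uc_e,
\end{equation}
with $\max\emptyset=-\infty$. We say that $e$ and $e'$ \emph{overlap} if $D(l,l')<0$ whenever $l\ne l'$ in eq.~\eqref{eq:D}.

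\begin{lem}\label{lem:overlap}
If $e$ and $e'$ overlap, then $T(e,e')+T(e',e)\le0$. If they also lie in different columns, no topical function carries both.
\end{lem}

\begin{proof}
The number $-D(l,l)$ is the sum of the side lengths of the two boxes in coordinate $l$. It is nonnegative, and it vanishes only if both cells are in column $l$. For different columns we therefore get $T(e,e')+T(e',e)<0$, which is incompatible with eq.~\eqref{eq:potential}.
\end{proof}

\subsection{Graphs with a cycle of length at least three}

We first arrange the nodes on a circle. Given a numbering of the nodes modulo $n$, let $\pi(j)$ be the first node adjacent to $j$ in the sequence $j-1,j-2,\dots$.

\begin{lem}\label{lem:order}
Let $\Gc$ be strongly connected, with a cycle $\Zc$ of length at least three. Its nodes can be numbered so that, for all $j$,
\[
\text{(a)}\quad\pi(j)\in\Nc_j,\qquad\qquad\text{(b)}\quad\pi(\pi(j))\ne j .
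\]
\end{lem}

\begin{proof}
Arrange the nodes on a line and number them from left to right. The \emph{index} of a cycle is the number of its edges $(i,j)$ with $j$ to the right of $i$; it is at least one. Call an arrangement \emph{optimal} if $\Zc$ has index one and, subject to this, the sum of the indices of all cycles is minimal. Two moves preserve every index, and hence optimality: exchanging consecutive non-adjacent nodes, and moving the leftmost node to the right end.

Every optimal arrangement satisfies (a). Suppose that $y=\pi(j)\notin\Nc_j$, so that $(y,j)$ is the only edge between these nodes. By the two moves, make $y$ leftmost and bring $j$ next to it. Exchanging $y$ and $j$ then lowers the index of each cycle through $(y,j)$ and changes no other index. Such a cycle exists by strong connectivity, and the index of $\Zc$ cannot fall below one. This contradicts optimality.

To obtain (b), start from an optimal arrangement whose leftmost node $r$ is in $\Zc$. As long as some $v\ne r$ has no adjacent node on its left, move $v$ to the right end; this is a combination of the two moves. Between two moves of $v$, each node adjacent to $v$ must be moved. Since $r$ is never moved and the graph is connected, the process stops.

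Let $\mathcal A$ be the set of nodes whose only adjacent node on the left is $r$. By exchanges of non-adjacent nodes, bring $\mathcal A$ to the positions immediately after $r$. Now $\pi(v)$ is to the left of $v$ for every $v\ne r$. So (b) can fail only if $\pi(\pi(r))=r$, that is, if $\pi(r)\in\mathcal A$.

Let $(r,u)$ and $(u,u')$ be edges of $\Zc$. Then $u'\ne r$, and $u'$ is to the left of $u$ because $\Zc$ has index one. Hence $u\notin\mathcal A$, so $u$ is to the right of all of $\mathcal A$. Since $\pi(r)$ is the rightmost node adjacent to $r$, it is not in $\mathcal A$ either.
\end{proof}

\begin{lem}\label{lem:cyclic}
A strongly connected graph with a numbering that satisfies (a) and (b) has a test.
\end{lem}

\begin{proof}
\emph{Step 1: the construction.} Let $d(i,l)\in\{0,\dots,n-1\}$ be the residue of $l-i$ modulo $n$, and put $\theta_{il}=2n\,d(i,l)^2$. Call an edge $(i,j)$ \emph{special} if $\pi(j)=i$, and \emph{ordinary} otherwise. Put $b_{ij}=0$ for special edges and $b_{ij}=d(i,j)$ for ordinary ones. By (a) and (b), $(i,\pi(i))$ is an ordinary edge, and so $b_{i\pi(i)}=\max_{j\in\Nc_i}b_{ij}$. Define
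\begin{equation}\label{eq:fstar}
f_i^*(x)=\max_{j\in\Nc_i}\ \min\{x_j-\theta_{ij},\ x_i+b_{ij}\}.
\end{equation}
The boxes are given by the following constraints, with all other coordinates free:
\begin{align*}
\text{ordinary }(i,j):&\quad x_j=\theta_{ij},\quad -b_{ij}\le x_i\le1-b_{ij},\quad x_l\le\theta_{il}\ \text{ for }l\in\Nc_i\text{ with }b_{il}>b_{ij};\\
\text{special }(i,j):&\quad x_j=\theta_{ij},\quad x_i\ge0,\quad x_l\le\theta_{il}\ \text{ for }l\in\Nc_i;\\
\text{loop }(i,i):&\quad x_i=-b_{i\pi(i)},\quad x_{\pi(i)}\ge\theta_{i\pi(i)} .
\end{align*}
On each box of row $i$, all the terms of the maximum in eq.~\eqref{eq:fstar} are at most zero. The term of index $j$, or of index $\pi(i)$ for the loop, equals zero. This proves (T1).

\emph{Step 2: cells in different rows overlap, unless they are an opposite pair of ordinary edges.} Let $e$ and $e'$ lie in rows $i\ne i'$, and take $l\ne l'$ as in eq.~\eqref{eq:D}. Note that $l,l'\in\Nb_i\cap\Nb_{i'}$. In a box of row $i$, each finite bound on a coordinate $x_m$ lies in $[\theta_{im}-(n-1),\theta_{im}]$. Therefore
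\[
D(l,l')\le2n\Delta+2(n-1),\qquad\Delta=d(i,l)^2-d(i,l')^2+d(i',l')^2-d(i',l)^2,
\]
and it suffices to show that the integer $\Delta$ is negative.

This is clear if $d(i,l)<d(i,l')$ and $d(i',l')<d(i',l)$. By the symmetry between primed and unprimed symbols, we may thus assume that $d(i,l')<d(i,l)$. In that case it suffices to show that
\begin{equation}\label{eq:behind}
d(i,i')>d(i,l).
\end{equation}
Indeed, eq.~\eqref{eq:behind} gives $d(i',m)=d(i',i)+d(i,m)$ for $m\in\{l,l'\}$, and then
\[
\Delta=-2\,d(i',i)\,\big(d(i,l)-d(i,l')\big)<0 .
\]
Since $l\in\Lc_e$, $l'\in\Uc_e$ and $d(i,l')<d(i,l)$, the list of boxes leaves two cases.

\emph{Case I: $e=(i,l)$ is special and $l'\in\Nc_i$.} Then $l'$ lies strictly between $\pi(l)=i$ and $l$ on the circle, so it is not adjacent to $l$. Since $l,l'\in\Nb_{i'}$, it follows that $i'\ne l$ and that $i'$ is adjacent to $l$. Hence $i'$ does not lie strictly between $i$ and $l$, and eq.~\eqref{eq:behind} holds.

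\emph{Case II: $e$ is ordinary or a loop, $l'=i$, and $(i,l)$ is an ordinary edge.} If $d(i',i)<d(i',l)$, then eq.~\eqref{eq:behind} holds. Otherwise $d(i',l)<d(i',l')$, and the same two cases apply to $e'$ with the roles exchanged. Case~I for $e'$ gives $\Delta<0$. Case~II for $e'$ says that $l=i'$ and that $(i',i)$ is an ordinary edge. Then both $(i,i')$ and $(i',i)$ are ordinary, so $\pi(i')\ne i$ and $\pi(i)\ne i'$. Since $i'\in\Lc_e$ and $i\in\Lc_{e'}$, neither cell is a loop. Thus $e=(i,i')$ and $e'=(i',i)$, which is the excluded situation.

\emph{Step 3: no topical function carries ordinary edges $e_1=(i,j)$ and $e_2=(j,i)$ together with the loop $e_0=(i,i)$.} Put $c=-b_{i\pi(i)}$. From $\Uc_{e_0}=\{i\}$ and $\Lc_{e_2}=\{i,j\}$ we compute
\[
T(e_1,e_0)=-b_{ij}-c,\qquad T(e_2,e_0)=\theta_{ji}-c,\qquad T(e_2,e_1)=\theta_{ji}+b_{ij}-1 .
\]
The cells $e_0$ and $e_2$ overlap by Step~2, so Lemma~\ref{lem:overlap} gives $T(e_0,e_2)\le c-\theta_{ji}$. Therefore
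\[
T(e_0,e_2)+T(e_2,e_1)+T(e_1,e_0)\le-1 .
\]
If one function carried all three cells, eq.~\eqref{eq:potential} would make this sum nonnegative.

\emph{Step 4: proof of (T2).} Consider the cells carried by a topical function. By Step~2 and Lemma~\ref{lem:overlap}, any two of them share a row or a column, or form an opposite pair of ordinary edges. If no such pair occurs, they all lie in one row or in one column. If such a pair $(i,j),(j,i)$ occurs, a third cell must share a row or a column with each of the two. It is then $(i,i)$ or $(j,j)$, and Step~3 excludes both.
\end{proof}

\subsection{Trees}

In a tree, no choice of $\pi$ satisfies (b). A saturated max-consensus rule serves instead.

\begin{lem}\label{lem:tree}
Every undirected tree has a test.
\end{lem}

\begin{proof}
Choose a root $r$, and let $\pi(i)$ now denote the parent of $i\ne r$. Put $\theta_{ii}=0$ for all $i$. On the edges, put $\theta_{rj}=-1$, and $\theta_{ij}=2$ for $i\ne r$. Define
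\[
f_r^*(x)=\max_{j\in\Nb_r}(x_j-\theta_{rj}),\qquad f_i^*(x)=\min\Big\{x_i,\ \max_{j\in\Nc_i}x_j-2\Big\}\quad(i\ne r),
\]
with the boxes
\begin{align*}
\text{cell }(r,j),\ j\in\Nb_r:&\quad x_j=\theta_{rj},\quad x_l\le\theta_{rl}\ \text{ for }l\in\Nb_r;\\
\text{edge }(i,j),\ i\ne r:&\quad x_j=2,\quad x_i\ge0,\quad x_l\le2\ \text{ for }l\in\Nc_i;\\
\text{loop }(i,i),\ i\ne r:&\quad x_i=0,\quad x_{\pi(i)}\ge2 .
\end{align*}
Each $f_i^*$ vanishes on the boxes of its row, which gives (T1).

Let $e$ and $e'$ lie in different columns and in different rows $i$ and $i'$. Take $l\ne l'$ as in eq.~\eqref{eq:D}. Both belong to $\Nb_i\cap\Nb_{i'}$. In a tree this forces $i$ and $i'$ to be adjacent and $\{l,l'\}=\{i,i'\}$. By symmetry, assume that $i=\pi(i')$.

If $l=i'$, then $i'\in\Lc_e\cap\Uc_{e'}$ forces $e=(i,i')$ and $e'=(i',i')$, which share a column. Hence $(l,l')=(i,i')$ and $D(l,l')=-\theta_{ii'}-2<0$. So the cells overlap. By Lemma~\ref{lem:overlap}, any two cells carried by a topical function share a row or a column, and (T2) follows.
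\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
If there is a cycle of length at least three, apply Lemmas~\ref{lem:order} and~\ref{lem:cyclic}. Otherwise every edge lies on a cycle of length two. The graph is then an undirected tree, and Lemma~\ref{lem:tree} applies.
\end{proof}

\section{Examples of application}\label{sec:examples}

\subsection{Multi-agent systems}

\textbf{Complete graphs.} Here $\Tc(\Gc)$ contains all topical self-maps of $\R^n$, and $\fvs(\Gc)=\dpw(\Gc)=n-1$. An open and dense set of these maps therefore cannot be approximated by protocols on fewer than $2n-1$ agents. For $n\ge3$ the natural numbering satisfies (a) and (b). By Lemmas~\ref{lem:lower} and~\ref{lem:cyclic}, an explicit example is
\[
f_i(x)=\max\Big\{\min\{x_{i+1}-2n,\ x_i\},\ \max_{2\le d\le n-1}\min\{x_{i+d}-2nd^2,\ x_i+d\}\Big\},
\]
with indices taken modulo $n$.

\textbf{Sparse graphs.} Both worst cases are zero if and only if $\Gc$ is acyclic. In an undirected graph each link is a cycle of length two, so $\fvs(\Gc)$ is the vertex cover number. The standard values of the two parameters give the following worst cases.
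\begin{center}
\begin{tabular}{lcc}
\hline
Graph & Exact & Approximate\\
\hline
Directed ring & $1$ & $1$\\
Undirected path, $n\ge2$ & $\lfloor n/2\rfloor$ & $1$\\
Undirected ring, $n\ge3$ & $\lceil n/2\rceil$ & $2$\\
Undirected $m\times m$ grid, $m\ge2$ & $\lfloor m^2/2\rfloor$ & $m$\\
\hline
\end{tabular}
\end{center}

\textbf{Consensus on a directed ring.} Let $n\ge3$ and $f_i(x)=x_i+\varepsilon(x_{i+1}-x_i)$ with $0<\varepsilon<1$. Lemma~\ref{lem:cycle} and Theorem~\ref{th:exact} give $h(f)=1$. Thus the Euler step of the continuous-time consensus rule is not the transition map of a protocol on the same agents, however small the step is. The zero pattern responsible for this is classical in the factorization of nonnegative matrices~\cite{RS}.

\subsection{In-place computation}

Shapley operators of finite undiscounted stochastic games and max-plus maps are topical. It is natural to ask how much extra memory one synchronous step of such a map needs, if it is carried out by asynchronous updates that are themselves topical.

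\begin{cor}
Every $f\in\Tc(\Gc)$ is computed in place by a finite sequence of topical instructions with $\dpw(\Gc)$ extra registers, initialized as copies of inputs. For an open and dense set of $f\in\Tc(\Gc)$, sequences with fewer extra registers can neither compute $f$ nor approximate it locally uniformly, whatever their length.
\end{cor}

\begin{proof}
The first claim is Lemma~\ref{lem:upper}. By the last paragraph of its proof, a map computed with $k$ extra registers has $\bar h\le k$, and so does any limit of such maps. The second claim follows from Theorem~\ref{th:approx}.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We have determined, for every interaction graph, the worst-case number of hidden agents needed to perform one step of a topical network by a time-varying topical flow. It is the feedback vertex number for the exact realization of maps in $\Kc(\Gc)$. It is the directed pathwidth for the approximation of maps in $\Tc(\Gc)$, and there the worst case is also the generic one.

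Two extensions remain open. The lower bounds apply in particular to autonomous systems, but our constructions vary in time, so the autonomous problem is not settled. Also, the lower bound in Theorem~\ref{th:approx} uses the plus-homogeneity of the protocols. We do not know whether monotone protocols without this property can approximate topical maps with fewer hidden agents.

\end{document}
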